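\documentclass[aps,pra,10pt,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage{hyperref}

\begin{document}

\title{An elementary proof of the maximum power of a two-level heat engine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the maximum power theorem of Cavina, Mari, Carlini and Giovannetti. The engine is a two-level system with fixed energy eigenvectors and a tunable non-negative gap, relaxing towards two Markovian baths which share a fixed total damping rate. The theorem says that the largest power over all cycles is reached in the limit of an infinitesimal Otto cycle with two strokes of equal duration. We obtain the upper bound by applying the inequality $4/(a+b)\le 1/a+1/b$ to the speeds at which the system can be heated and cooled through one and the same state. Neither Pontryagin's principle nor a reduction to short cycles is needed. We then recover the efficiency at maximum power, the limit of a large temperature ratio, and the identity between the maximum power and minus the threshold value of the conserved quantity of the control problem.
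\end{abstract}

\maketitle

\section{Introduction}

How much power can be drawn from a single two-level system placed between a hot and a cold bath? And why should the best strategy be one in which its state hardly moves?

The optimal finite-time isotherms of this system were found by Esposito {\it et al.}, who also assembled them into a Carnot-like engine \cite{EspositoDot,EspositoCarnot}. Cavina, Mari, Carlini and Giovannetti \cite{CMCG} addressed the optimization over all cycles with Pontryagin's minimum principle (PMP) \cite{Pontryagin}. They integrated the extremal trajectories, which are labeled by a conserved quantity $\mathcal K$, and located the points where a hot and a cold isotherm can be joined. These points merge at a threshold $\mathcal K^*$, where the cycle becomes an infinitesimal Otto cycle of maximum power $-\mathcal K^*$.

The simplest derivation known to us is due to Erdman {\it et al.} \cite{Erdman}, who also allowed for energy-dependent rates and obtained the closed formula (\ref{Pstar}) below. They cut a supposedly optimal cycle in two with a quench, keep the better part, and conclude that only infinitesimal cycles need be considered. The PMP then selects one bath at a time, and the resulting two-stroke cycle is optimized over the durations of its strokes. A related cutting procedure applies to larger systems if fast driving is assumed from the start \cite{Fast}.

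Here we bound the work of an arbitrary cycle directly, by showing that the heat current never exceeds a constant plus a total time derivative. Certificates of this kind are standard, under the names of storage functions \cite{Willems} and auxiliary functions \cite{Tobasco}, and building them point by point is familiar from one-dimensional Hamilton-Jacobi theory \cite{LPV}. What we add is the observation that, for this engine, a sharp certificate follows from the inequality between the harmonic and the arithmetic mean.

The model is that of Ref.~\cite{CMCG}. The Hamiltonian is $u(t)|1\rangle\langle 1|$ with $u(t)\ge0$. The baths have inverse temperatures $\beta_c>\beta_h>0$ and damping rates $\gamma_{c,h}(t)\ge0$, with a fixed sum $\gamma_c+\gamma_h=\Gamma>0$. Writing $n_b(u):=1/(1+e^{\beta_bu})$ for $b=c,h$, the population $p$ of the excited level obeys
\begin{equation}\label{dyn}
\dot p=\Gamma(n-p),\qquad
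n:=\frac{\gamma_c\,n_c(u)+\gamma_h\,n_h(u)}{\Gamma},
\end{equation}
and the heat released in a time $\tau$ is
\begin{equation}\label{heat}
Q:=-\int_0^\tau u\,\dot p\,dt .
\end{equation}
Coherences enter neither equation. The controls may be any measurable functions with $u$ integrable, so quenches and simultaneous contact with both baths are allowed. A {\it cycle} is a protocol with $p(\tau)=p(0)$, closed if necessary by a quench that restores the initial gap. It delivers the work $W=-Q$, and $P_{\max}$ denotes the supremum of $W/\tau$ over all cycles and all $\tau>0$.

Define
\begin{equation}\label{Pstar}
P^*:=\frac{\Gamma}{4}\max_{0\le u_c\le u_h}(u_h-u_c)\,[n_h(u_h)-n_c(u_c)].
\end{equation}
The product is positive when $u_c<u_h<u_c\beta_c/\beta_h$, and it is at most $u_hn_h(u_h)$, which vanishes as $u_h\to\infty$. Hence the maximum is positive and is attained at some pair $u^*_c,u^*_h$. The main result of Ref.~\cite{CMCG} can now be stated as follows.

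\medskip
\noindent{\bf Theorem.} For the model (\ref{dyn}), (\ref{heat}):

{\it i)} $P_{\max}=P^*$. This value is reached as $\tau\to0$ by the Otto cycle which spends a time $\tau/2$ with the hot bath at gap $u_h^*$ and a time $\tau/2$ with the cold bath at gap $u_c^*$. Its efficiency and its limiting population are
\begin{equation}\label{eff}
\eta^*=1-\frac{u_c^*}{u_h^*},\qquad
p^*=\frac{n_h(u_h^*)+n_c(u_c^*)}{2}.
\end{equation}

{\it ii)} $P_{\max}=(\Gamma/\beta_c)\,g(z)$, where $z:=\beta_h/\beta_c$ and $g$ is strictly decreasing and vanishes as $z\to1$. As $z\to0$, one has $g(z)\sim\theta/z$ and $p^*\to2\theta/(1+4\theta)$, where $\theta\approx0.0696$ solves $4\theta e^{4\theta}=e^{-1}$. At all temperatures $P_{\max}<\theta\,\Gamma(\beta_h^{-1}-\beta_c^{-1})$.

{\it iii)} $P_{\max}=-\mathcal K^*$, where $\mathcal K^*$ is the least $\mathcal K$ for which the isotherms of Ref.~\cite{CMCG}, recalled in Sec.~\ref{sec:K}, admit an adiabatic jump at some $p\in(0,1/2)$. At $\mathcal K=\mathcal K^*$ a jump is allowed at $p^*$.

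{\it iv)} The pair $u_c^*,u_h^*$ is unique. There are exactly two jump points for $\mathcal K^*<\mathcal K<0$, and they merge into the single point $p^*$ at $\mathcal K^*$. No cycle of finite duration attains $P_{\max}$.
\medskip

The optimality statement {\it i)} is proved in Sec.~\ref{sec:bound} and in the first paragraph of Sec.~\ref{sec:otto}. The remaining parts describe the optimum: {\it ii)} is proved in Sec.~\ref{sec:otto}, {\it iii)} in Sec.~\ref{sec:K}, and {\it iv)} in Appendix~\ref{app:unique}. Reference~\cite{CMCG} also writes down the PMP conditions for a generic working medium. The theorem does not need them, but Appendix~\ref{app:generic} derives them directly for an optimal cycle of finite duration with a unique periodic state.

\section{A bound on the released heat}\label{sec:bound}

At any instant the controls enter Eqs.~(\ref{dyn}) and (\ref{heat}) only through the pair $(u,n)$, which we call a {\it setting}. Since $u\ge0$, every setting satisfies $n_c(u)\le n\le n_h(u)$.

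Fix $P\ge P^*$ and a population $p>0$. Take a setting $(u,n)$ which raises it, with velocity $v=\Gamma(n-p)>0$, and a setting $(u',n')$ which lowers it, with velocity $v'=\Gamma(n'-p)<0$. The sum of the two speeds does not depend on $p$:
\[
v+|v'|=\Gamma(n-n')\le\Gamma\,[n_h(u)-n_c(u')].
\]
Therefore
\begin{equation}\label{mean}
u-u'\le\frac{4P}{v+|v'|}\le\frac{P}{v}+\frac{P}{|v'|}.
\end{equation}
The first inequality is trivial if $u\le u'$, and follows from the definition (\ref{Pstar}) otherwise. The second is equivalent to $(v-|v'|)^2\ge0$. The two settings can now be moved to opposite sides:
\begin{equation}\label{sep}
u-\frac{P}{v}\le u'-\frac{P}{v'}\qquad(v>0>v').
\end{equation}
Let $\phi(p)$ be the infimum of the right-hand side over all lowering settings,
\begin{equation}\label{phi}
\phi(p):=\inf_{(u',n'):\;n'<p}\left[u'+\frac{P}{\Gamma(p-n')}\right].
\end{equation}
For $p>0$ this function is finite, non-negative and non-increasing. Every setting, whatever its velocity $v$, satisfies
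\begin{equation}\label{point}
u\,v\le P+\phi(p)\,v .
\end{equation}
Indeed, this follows from Eq.~(\ref{sep}) if $v>0$, from Eq.~(\ref{phi}) if $v<0$, and from $P>0$ if $v=0$.

It remains to integrate along a protocol. Since $n>0$, we have $p(t)>0$ for all $t>0$. If also $p(0)>0$, as is automatic in a cycle, then $\phi$ is monotone and bounded on the range of the Lipschitz function $p(t)$, and the substitution rule gives
\begin{equation}\label{bound}
Q\ge-P\tau-\int_{p(0)}^{p(\tau)}\phi(p)\,dp .
\end{equation}
For a cycle the integral vanishes. Taking $P=P^*$ we conclude that every cycle obeys
\begin{equation}\label{upper}
W\le P^*\tau .
\end{equation}

\section{The maximum power heat engine}\label{sec:otto}

Both steps of Eq.~(\ref{mean}) are equalities if $P=P^*$, the settings are $(u_h^*,n_h(u_h^*))$ and $(u_c^*,n_c(u_c^*))$, and the two speeds agree, that is, $p=p^*$. Let us then alternate between these settings, holding each for a time $\tau/2$. They drive the population towards $p^*\pm d$, where $2d:=n_h(u_h^*)-n_c(u_c^*)$. The periodic solution of Eq.~(\ref{dyn}) oscillates between $p^*\pm a$, with $d-a=(d+a)e^{-\Gamma\tau/2}$, i.e.\ $a=d\tanh(\Gamma\tau/4)$. In one period the system absorbs the heat $2au_h^*$ and releases the heat $2au_c^*$. The efficiency is thus $\eta^*$, and
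\begin{equation}\label{tanh}
\frac{W}{\tau}=P^*\,\frac{\tanh(\Gamma\tau/4)}{\Gamma\tau/4}.
\end{equation}
As $\tau\to0$ the power tends to $P^*$ and $a\to0$. Together with Eq.~(\ref{upper}), this proves {\it i)}.

The same constant governs long non-cyclic processes. For fixed endpoints in $(0,1/2)$, the infimum of $Q/\tau$ tends to $-P^*$ as $\tau\to\infty$. The lower bound is Eq.~(\ref{bound}). To approach it, one moves to a short Otto cycle, repeats it, and then moves to the final point. Each transfer takes a finite time with a constant setting, and any leftover fraction of a period can be spent at $n=p$, where no heat flows.

To find the dependence on the temperatures, put $X=\beta_hu_h$, $Y=\beta_cu_c$ and $F(X)=1/(1+e^X)$. Only positive values of the product matter in Eq.~(\ref{Pstar}), so $P^*=\Gamma(\beta_h^{-1}-\beta_c^{-1})\,G(z)$ with
\begin{multline}\label{G}
G(z):=\frac14\max_{0\le X\le Y}\Big[X-\frac{z}{1-z}(Y-X)\Big]\\
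\times[F(X)-F(Y)].
\end{multline}
In other words $g(z)=(1-z)G(z)/z$. For $X<Y$ the product in Eq.~(\ref{G}) is strictly decreasing in $z$. Hence $G$ and $g$ are strictly decreasing, and $g\to0$ as $z\to1$. The limit $z\to0$ is a supremum over $z$, which can be exchanged with the maximum:
\[
4G(0^+)=\sup_{0\le X\le Y}X[F(X)-F(Y)]=\max_{X\ge0}XF(X).
\]
The last maximum is attained only where $(X-1)e^X=1$, i.e.\ at $X=1+4\theta$. There $F(X)=4\theta/(1+4\theta)$, so $G(z)<G(0^+)=\theta$. Finally, the maximizers in Eq.~(\ref{G}) satisfy $4G(z)\le XF(X)-XF(Y)$. As $z\to0$ this forces $X\to1+4\theta$ and $F(Y)\to0$, whence $p^*\to2\theta/(1+4\theta)\approx0.109$. This proves {\it ii)}.

\section{Adiabatic jumps and the meaning of $\mathcal K^*$}\label{sec:K}

We first recall the formulas which define the threshold in Ref.~\cite{CMCG}, without assuming that they have any optimality property. Write $\mathcal K=-P$, where $P$ is now any positive number, and set $\mu_h=\sqrt{\beta_hP/\Gamma}$ and $\mu_c=-\sqrt{\beta_cP/\Gamma}$. On the isotherm of bath $b$, the gap $u_b$ at the population $p\in(0,1/2)$ is fixed by the unique positive root $x_b=e^{\beta_bu_b/2}$ of
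\begin{equation}\label{iso}
p=\frac{1-\mu_bx_b}{1+x_b^2}.
\end{equation}
The costate is a fixed multiple of
\begin{equation}\label{costate}
\phi_b(p,P):=u_b-\frac{\mu_b(1+x_b^2)}{\beta_bx_b}.
\end{equation}
A jump between the two isotherms is allowed where the costate is continuous, i.e.\ at the zeros of the smooth function $D:=\phi_c-\phi_h$.

These are the extreme values of the two sides of Eq.~(\ref{sep}). More precisely, with $v_b(u):=\Gamma[n_b(u)-p]$ and $u$ real,
\begin{equation}\label{ext}
\begin{split}
\phi_h&=\max_{u:\;v_h(u)>0}\,[\,u-P/v_h(u)\,],\\
\phi_c&=\min_{u:\;v_c(u)<0}\,[\,u-P/v_c(u)\,].
\end{split}
\end{equation}
To see this, note that the first bracket tends to $-\infty$, and the second to $+\infty$, at both ends of its domain. The derivative in $u$ vanishes when
\begin{equation}\label{stat}
v_b^2=\Gamma P\beta_b\,n_b(1-n_b).
\end{equation}
With the prescribed sign of $v_b$ this reads $v_b=\Gamma\mu_bx_b/(1+x_b^2)$. This is Eq.~(\ref{iso}), and it turns the bracket into Eq.~(\ref{costate}).

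By stationarity, we may differentiate Eq.~(\ref{ext}) at fixed gaps:
\begin{equation}\label{der}
\frac{\partial D}{\partial P}=\frac1{v_h}+\frac1{|v_c|}>0,\qquad
\frac{\partial D}{\partial p}=\frac{\Gamma P}{v_h^2}-\frac{\Gamma P}{v_c^2}.
\end{equation}
Since $n_c(u_c)<p<1/2$, we always have $\phi_c>u_c>0$. If $u_h\le0$, then $\phi_h<0$ and $D>0$, so jumps only involve positive gaps. If $u_h>0$, then Eq.~(\ref{sep}) applies for $P=P^*$. In both cases $D(p,P^*)\ge0$, and by Eq.~(\ref{der}) no jump is possible for $P>P^*$.

On the other hand, at $p=p^*$ and $P=P^*$ the gaps $u_h^*$ and $u_c^*$ give both brackets in Eq.~(\ref{ext}) the value $(u_h^*+u_c^*)/2$. Thus $\phi_h\ge\phi_c$ there, and $D(p^*,P^*)=0$. Hence $\mathcal K^*=-P^*$, which proves {\it iii)}.

At a given gap, the speed of cooling is largest when only the cold bath is connected, and likewise for heating and the hot bath. So $\phi_c$ is the function $\phi$ of Eq.~(\ref{phi}), and $u-P/v\le\phi_h$ for every raising setting. For $P\ge P^*$ and $0<p<1/2$, Eq.~(\ref{point}) therefore holds with either $\phi_c$ or $\phi_h$, with equality along the corresponding isotherm. As a by-product, an isotherm with $\mathcal K\le\mathcal K^*$, non-negative gap and endpoints in $(0,1/2)$ releases the least heat among all protocols with the same endpoints and duration.

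\section{Conclusions}

The optimality of the infinitesimal Otto cycle rests on two facts. The state is described by a single number, so that $\phi(p)\,dp$ is an exact differential for any $\phi$. Moreover, the speeds of heating and of cooling have a sum which does not depend on the state, and this sum is best shared equally. The second fact accounts for the factor $1/4$ in the power, for the equal duration of the strokes, and for the position of $p^*$.

If the two settings relax at different rates $\Gamma$ and $\Gamma'$, the Cauchy-Schwarz inequality gives $(n-n')(1/v+1/|v'|)\ge(\Gamma^{-1/2}+\Gamma'^{-1/2})^2$. Used in Eq.~(\ref{mean}), this produces the prefactor of the more general formula of Ref.~\cite{Erdman}. We have not considered Hamiltonians with rotating eigenvectors, which are studied in Ref.~\cite{Coherent}.

\appendix

\section{Uniqueness of $u^*_{c,h}$ and $p^*$}\label{app:unique}

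Here we prove {\it iv)}. Put $\Delta u=u_h-u_c$ and $\Delta n=n_h(u_h)-n_c(u_c)$. At a maximizer of Eq.~(\ref{Pstar}) both are positive, which implies $u_h>u_c>0$. Stationarity then gives, for $b=c,h$,
\begin{equation}\label{k}
k:=\frac{\Delta u}{\Delta n}=\frac{1}{\beta_bn_b(1-n_b)}
=\frac{2[1+\cosh(\beta_bu_b)]}{\beta_b}.
\end{equation}
The same two-variable problem arises for a thermoelectric quantum dot \cite{ELV} and for the two-level Otto engine \cite{Lee}.

Equation~(\ref{k}) has only one solution with positive gaps. Indeed, its last member requires $k>4/\beta_h$, and for each such $k$ it fixes $u_b(k)>0$, with $\beta_hu_h<\beta_cu_c$. The remaining condition $\Delta u=k\Delta n$ says that $s_h=s_c$, where
\[
s_b:=u_b+k\left(\tfrac12-n_b\right)=u_b+\frac{\sinh(\beta_bu_b)}{\beta_b}.
\]
Since $ds_b/dk=\frac12\coth(\beta_bu_b/2)$, the difference $s_h-s_c$ is strictly increasing in $k$ and vanishes at most once.

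Next suppose that $D=\partial D/\partial p=0$ at some $(p,P)$. Both gaps are then positive, and $v_h=-v_c=:v$ by Eq.~(\ref{der}). Hence $\Delta n=2v/\Gamma$, while $D=0$ gives $\Delta u=2P/v$. With Eq.~(\ref{stat}) these relations yield Eq.~(\ref{k}). Thus $u_b=u_b^*$, $p=p^*$ and $P=\Gamma\Delta u\Delta n/4=P^*$.

We can now count the jump points. As $P\to0$, $D$ tends to $(\beta_c^{-1}-\beta_h^{-1})\ln[(1-p)/p]<0$, whereas $D(p,P^*)\ge0$. By Eq.~(\ref{der}), the zero set of $D$ is the graph of a smooth function $P=\Pi(p)\in(0,P^*]$ on $(0,1/2)$. We have just shown that the only critical point of $\Pi$ is its maximum at $p^*$, so $\Pi$ is strictly monotone on each side of $p^*$. It also tends to zero at both ends, because for any fixed $P$ we have $D>0$ near them. Near $p=0$ this follows from $\phi_c\ge P/(\Gamma p)$ and $\phi_h\le u_h\le\beta_h^{-1}\ln(1/p)$. Near $p=1/2$ it follows from $u_h<0$, which by Eq.~(\ref{iso}) holds for $p>(1-\mu_h)/2$. Each $P\in(0,P^*)$ therefore has exactly two jump points, and they merge at $p^*$ as $P\to P^*$.

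Finally, suppose that a cycle has $W=P^*\tau$. Then Eq.~(\ref{point}) with $P=P^*$ is an equality at almost all times. In particular $\dot p\ne0$ almost everywhere, so $\dot p>0$ on a set of positive measure. At almost all of these times $p<1/2$ and $\phi_c=u-P^*/\dot p\le\phi_h$, which forces $D=0$ and $p=p^*$. This is impossible, because $\dot p=0$ almost everywhere on a level set of $p$.

\section{The conserved quantity for a generic working medium}\label{app:generic}

Consider a finite-dimensional system whose Hamiltonian $\hat H_{\bf w}$ and Lindblad generator $\mathcal L_{\bf w}$ depend continuously on a control ${\bf w}$. Protocols ${\bf u}(t)$ are piecewise continuous, and $Q=-\int\langle\hat H_{\bf u}\mathcal L_{\bf u}[\hat\rho]\rangle dt$, where $\langle\cdots\rangle$ is the trace. Assume that a cycle $\hat\rho(t)$ of duration $\tau>0$ minimizes $R=Q/\tau$ among all cycles. Assume also that the only fixed points of its one-period propagator $\Lambda$ are the multiples of $\hat\rho(0)$.

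We show that there is a periodic solution of the costate equation
\begin{equation}\label{adj}
\frac{d\hat\pi}{dt}=-\mathcal L_{\bf u}^\dagger[\hat\pi-\hat H_{\bf u}]+R\,\mathds 1
\end{equation}
for which $\mathcal H_{\bf w}:=\langle(\hat\pi-\hat H_{\bf w})\mathcal L_{\bf w}[\hat\rho]\rangle$ satisfies
\begin{equation}\label{pmp}
\mathcal H_{{\bf u}(t)}(t)=\min_{\bf w}\mathcal H_{\bf w}(t)=R
\end{equation}
wherever ${\bf u}$ is continuous. The argument is the classical needle variation \cite{Pontryagin}, which is short here because the dynamics is linear.

For any trajectory $\hat\sigma(t)$ driven by ${\bf u}(t)$, Eq.~(\ref{adj}) shows that the heat $Q_\sigma(t)$ released up to time $t$ obeys
\begin{equation}\label{bal}
Q_\sigma(t)-Rt=\langle\hat\pi(0)\hat\sigma(0)\rangle-\langle\hat\pi(t)\hat\sigma(t)\rangle .
\end{equation}
Solutions of Eq.~(\ref{adj}) satisfy $\hat\pi(0)=\Lambda^\dagger[\hat\pi(\tau)]+\hat B$ for a fixed self-adjoint $\hat B$. Taking $\hat\pi(\tau)=0$ and $\hat\sigma=\hat\rho$ in Eq.~(\ref{bal}) gives $\langle\hat B\hat\rho(0)\rangle=0$. Thus $\hat B$ is orthogonal to the kernel of $1-\Lambda$. It lies in the range of $1-\Lambda^\dagger$, and a periodic $\hat\pi$ exists.

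Move the origin of time to a continuity point of ${\bf u}$, which only conjugates $\Lambda$ by an invertible map. Modify the protocol by appending a stroke of duration $\epsilon$ with constant control ${\bf w}$, or by deleting its last interval of duration $\epsilon$. The new propagator has a fixed state, which tends to $\hat\rho(0)$ as $\epsilon\to0$ by compactness and uniqueness. Let $Q_\epsilon$ be the heat released in the new cycle. Optimality and Eq.~(\ref{bal}) give, respectively,
\begin{align*}
0\le Q_\epsilon-R(\tau+\epsilon)&=\epsilon\,[\mathcal H_{\bf w}(0)-R]+o(\epsilon),\\
0\le Q_\epsilon-R(\tau-\epsilon)&=\epsilon\,[R-\mathcal H_{{\bf u}(0)}(0)]+o(\epsilon).
\end{align*}
This proves Eq.~(\ref{pmp}).

Along the optimal cycle $\mathcal H_{\bf u}$ thus has the constant value $\mathcal K=R=-P_{\max}$. If $\mathcal K^*$ is the least conserved value among the cycles which satisfy the minimum principle, the bound $P_{\max}\le-\mathcal K^*$ of Ref.~\cite{CMCG} follows. For two baths with $\gamma_c+\gamma_h=\Gamma$, the function $\mathcal H_{\bf w}$ is affine in $\gamma_h$. Its minimum is therefore attained with a single bath connected, which is the bang-bang rule.

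\end{document}
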